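# Multi-kernel generalized linear mixed models with adaptive lasso: the oracle property of the exact likelihood for independently sampled individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Li, Lu and Wen (2020) proved that the adaptive lasso selects kernels consistently in a multi-kernel linear mixed model and gives asymptotically normal estimates. Their theorem concerns Gaussian outcomes and a local maximizer. They left open binary and count outcomes, for which the likelihood is a high-dimensional integral with no independent clusters.

**Results:** We prove the oracle property for a local maximizer of the exact penalized marginal likelihood under smooth log-concave outcome models, including the logistic, probit and Poisson models. We assume independently sampled individuals, moment bounds on the outcome model and kernel norms, bounded feature vectors with projections of order $n^{-1/2}$, a fixed number of active parameters, and information of order $n$. For the three named models, we verify the information condition and prove the property for the global maximizer over a bounded box. This second result requires a fixed number of standardized, non-redundant kernels whose features are independent of the covariates. An example shows that the underlying likelihood expansion can fail for a non-random kernel of bounded norm.

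## 1 Introduction

Risk prediction from multi-omics data requires deciding which genomic regions and molecular layers carry signal. Multi-kernel mixed models give each candidate a similarity matrix and a variance component, so the task is to find the non-zero components. Many outcomes of interest, such as disease status or the number of relapses, are binary or counts.

For continuous outcomes, the theory is well developed. Li, Lu and Wen (2020) showed that the adaptive-lasso restricted likelihood has a local maximizer that is $\sqrt n$-consistent, selects the true kernels and is asymptotically normal. Jiang *et al.* (2016) studied restricted likelihood when the number of variants is proportional to the sample size. Gao *et al.* (2024) proved an oracle property for penalized least squares with many similarity matrices, and Ekvall and Bottai (2025) obtained uniform normal approximations for the score. These results use estimating equations that are explicit quadratic forms in the outcome.

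Generalized linear mixed models (GLMMs) lack this structure. Their likelihood theory has mostly been developed for grouped data (Ibrahim *et al.*, 2011; Jiang *et al.*, 2022; Gao *et al.*, 2026). The closest results without independent groups are those of Jiang (2013, 2025), who proved consistency and asymptotic normality for crossed random effects. There each effect is shared by a growing number of observations. Genomic applications commonly use penalized quasi-likelihood (Breslow and Clayton, 1993; St-Pierre *et al.*, 2023) or moment estimators (Golan *et al.*, 2014; Bonnet, 2018). For designs with independent entries, Barbier *et al.* (2019) found the limit of the normalized log marginal likelihood, which does not determine the law of its maximizer.

The difficulty is that a genomic kernel may contain as many latent effects as there are individuals. Their posterior then does not shrink to a point, so the usual justification of a Laplace expansion is unavailable. To our knowledge, asymptotic normality of the exact likelihood estimator has not been established for such dense-kernel GLMMs, even without a penalty.

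This paper (i) proves local asymptotic normality of the exact likelihood for independently sampled individuals, under (S.1) and (S.2) below, (ii) deduces the oracle property when the information is of order $n$, and (iii) gives explicit design conditions under which it holds for the global maximizer in logistic, probit and Poisson models. The main step combines the covariance representation of Helffer and Sjöstrand (1994) with a leave-one-out argument. Leave-one-out methods were used for regression estimators by El Karoui *et al.* (2013) and for posterior marginals by Sáenz and Sur (2025). Controlling fluctuations through Hessians follows Chatterjee (2009). We first state the model and theory, then examine two designs. The main proofs are in the Appendix.

## 2 Materials and methods

### 2.1 Multi-kernel generalized linear mixed model

Individual $i\le n$ has a *record* consisting of covariates $x_i$ and feature vectors $z_{ij}\in\mathbb R^{p_j}$, $j=1,\dots,N$. The $j$th kernel is $K_j=(z_{ij}^Tz_{kj})_{i,k\le n}$. Given the records, the total omics effect is
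$$o\sim N\Big(0,\sum_{j=1}^N\theta_jK_j\Big),\qquad \theta_j\ge0 .$$
Given the records and $o$, the outcomes $Y_i$ are independent, with log-density $\ell(y,x_i,o_i;\alpha)$ relative to a measure $dy$. The vector $\alpha$ has fixed dimension and contains the fixed effects $\beta$ and any dispersion parameter.

With $\eta_i=x_i^T\beta+o_i$, the logistic and probit models have success probabilities $1/(1+e^{-\eta_i})$ and $\Phi(\eta_i)$. The Poisson model has mean $e^{\eta_i}$.

### 2.2 Penalized maximum likelihood estimator

Write $\phi=(\theta,\alpha)$. The exact log-likelihood and its penalized version are
$$l(\phi)=\log E_o\exp\sum_i\ell(Y_i,x_i,o_i;\alpha),\qquad Q(\phi)=l(\phi)-\sum_a\lambda_a|\phi_a| .$$
The weights $\lambda_a\in[0,\infty]$ may depend on the data, and $\infty\cdot0=0$. The adaptive lasso (Zou, 2006) takes $\lambda_a=\lambda/|\tilde\phi_a|$ for an initial estimator $\tilde\phi$. Coordinates of $\alpha$ may be left unpenalized.

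### 2.3 Theoretical results

Let $P_\phi$ be the joint law of records and outcomes. The true value $\phi^*$ has a fixed finite set $S$ of non-zero variance components, and $(\theta_S^*,\alpha^*)$ does not vary with $n$. The number $N$, the dimensions $p_j$ and the laws of the records may vary with $n$. Let $A$ index the non-zero coordinates of $\phi^*$ and the unpenalized coordinates of $\alpha$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**(S.1)** The records are independent across individuals and $|z_{ij}|\le C$. For each $r\ge1$, uniformly in $n,i,j$ and unit vectors $v$,
$$E|\sqrt n\,z_{ij}^Tv|^r\le C_r,\qquad E\|K_j\|^r\le C_r .$$

**(S.2)** The function $\ell(y,x,t;\alpha)$ is finite, smooth in $(t,\alpha)$ and concave in $t$. For each partial derivative $D$ in $(t,\alpha)$ of positive order and each $r\ge1$,
$$|D\ell|\le C_{y,x}e^{C|t|},\qquad \int|D\ell|^re^{\ell}\,dy\le Ce^{C|t|}.$$
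The constants may depend on $D$ and $r$ and are locally uniform in $\alpha$. The second bound is uniform in $x$. The point $\alpha^*$ is interior.

With bounded covariates, direct differentiation verifies (S.2) for the logistic, probit and Poisson models, and for the Gaussian model with unknown residual variance. Assumption (S.1) allows dependence among the features and omics layers of one individual.

Put $\vartheta=(\theta_S,\alpha)$, with the other variance components set to zero. Let $I_n$ be the Fisher information for $\vartheta$ at $\vartheta^*$, let $J_n=I_n/n$, and let $I_A$ be the block of $I_n$ indexed by $A$.

**(S.3)** The smallest eigenvalue of $I_A$ is at least $cn$ for some $c>0$ and all large $n$.

**LEMMA 1.** *Assume (S.1) and (S.2). For all $\varepsilon>0$ and $r\ge1$, uniformly for $\vartheta$ near $\vartheta^*$, the second and third partial derivatives in $\vartheta$ satisfy*
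$$\operatorname{Var}_\vartheta(\partial^2l(\vartheta))\le Cn^{1+\varepsilon},\qquad (E_\vartheta|\partial^3l(\vartheta)|^r)^{1/r}\le Cn^{1+\varepsilon}. \tag{1}$$
*The matrices $J_n$ are bounded, and for every $M$,*
$$\sup_{|h|\le M}\big\|n^{-1}\nabla^2l(\vartheta^*+h/\sqrt n)+J_n\big\|\to_p0. \tag{2}$$
*Along any subsequence with $J_n\to J$, we have $n^{-1/2}\nabla l(\vartheta^*)\to_dN(0,J)$.*

**THEOREM 1.** *Assume (S.1)–(S.3). Suppose that, for some $\delta>0$,*
$$\max_{a\in A}\lambda_a/\sqrt n\to_p0,\qquad \min_{a\notin A}\lambda_a/(N^\delta\sqrt n)\to_p\infty. \tag{3}$$
*With probability tending to one, $Q$ has a strict local maximizer $\hat\phi$, and:*

a. *$|\hat\phi-\phi^*|=O_p(n^{-1/2})$.*

b. *$P(\hat\phi_a=0\text{ for all }a\notin A)\to1$.*

c. *$I_A^{1/2}(\hat\phi_A-\phi_A^*)\to_dN(0,I)$. The same holds with $I_A$ replaced by $-\nabla_A^2l(\hat\phi)$.*

The next assumption replaces (S.3) by conditions on the design.

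**(S.4)** The number $N$ is fixed, $\theta^*\ne0$, and the records are identically distributed. The covariates are bounded, independent of the features, and satisfy $Ex_1x_1^T\succeq cI$. The features satisfy $Ez_{1j}=0$ and $E(|z_{1j}|^2-1)^4\le Cn^{-2}$. The matrix $H$ with entries $H_{jk}=nE[K_{j,12}K_{k,12}]$ satisfies $H\succeq cI$.

**THEOREM 2.** *Consider the logistic, probit or Poisson model under (S.1) and (S.4). Let $\Theta=[0,b]^N\times[-b,b]^{\dim\beta}$, with fixed $b>\max_a|\phi_a^*|$. Then:*

a. *Assumption (S.3) holds.*

b. *Every global maximizer $\tilde\phi$ of $l$ on $\Theta$ is $\sqrt n$-consistent.*

c. *Let $\lambda_a=\lambda/|\tilde\phi_a|$ on the penalized coordinates, with $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. With probability tending to one, $Q$ has a unique global maximizer on $\Theta$. It satisfies all three conclusions of Theorem 1.*

Lemma 1 shows that, up to a factor $n^\varepsilon$, the likelihood derivatives obey the bounds for a sum of independent terms. Theorem 1 carries the three conclusions of Li, Lu and Wen to non-Gaussian outcomes, for fixed and random effects jointly. The covariance $I_A^{-1}$ is the information bound of the true submodel. Theorem 2 identifies the estimator as the global maximizer and supplies the initial estimator, with the same range of $\lambda$ as in their theorem.

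## 3 Results

### 3.1 Linear kernels built from genotypes

Let $z_{ij}=g_{ij}/\sqrt{p_j}$ with $p_j\asymp n$, for independent and identically distributed individuals. Suppose the entries of $g_{ij}$ are uniformly bounded, have mean zero and variance one, and form independent linkage blocks of bounded size.

Hoeffding's lemma makes every unit projection of $g_{ij}$ sub-Gaussian. A union bound over nets of the two unit spheres then bounds every $L^r$ norm of the largest singular value of the genotype matrix by $C_r(\sqrt n+\sqrt{p_j})$. This gives (S.1). Independence of the blocks also gives the fourth-moment bound in (S.4). Finally,
$$H_{jk}=n\|\operatorname{Cov}(g_{1j},g_{1k})\|_F^2/(p_jp_k).$$
If different regions are uncorrelated, $H$ is diagonal with $H_{jj}\ge n/p_j$. All conditions on the features in Theorem 2 then hold.

### 3.2 A non-random kernel

Bounded kernel norms alone cannot replace (S.1).

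**PROPOSITION 1.** *There is a probit model with one non-random kernel of norm at most 4 for which (2) fails.*

*Proof.* Use individuals $0,\dots,n$, a known intercept equal to one, and
$$o_0=\sqrt\theta\,\xi_0,\qquad o_i=\sqrt\theta\,(\xi_i+\xi_0/\sqrt n)\quad(i\ge1),$$
where the $\xi_i$ are independent standard normal variables. The feature matrix has norm at most 2.

Let $\theta^*=1$ and $\theta=1+h/\sqrt n$. Given $\xi_0=w$, the outcomes $Y_1,\dots,Y_n$ are independent, with common probit index
$$\frac{1+\sqrt\theta\,w/\sqrt n}{\sqrt{1+\theta}}=2^{-1/2}\Big(1+\frac{w-h/4}{\sqrt n}\Big)+O(n^{-1})$$
for bounded $w,h$. Let $\Delta_n$ be their sum, standardized at success probability $\Phi(2^{-1/2})$. It is tight. Their likelihood ratio against that success probability is
$$\exp\{c\Delta_n(w-h/4)-c^2(w-h/4)^2/2+o_p(1)\}$$
for a constant $c>0$. The exact ratio is at most $e^{\Delta_n^2}$ for all $w,h$, because Kullback–Leibler divergence is at most chi-squared divergence.

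Multiply by the likelihood $\Phi(\pm(1+\sqrt\theta\,w))$ of $Y_0$ and integrate over $w$. Dominated convergence and Gaussian integration give, uniformly on $|h|\le1$,
$$l(1+h/\sqrt n)-l(1)=\text{a quadratic in }h+\log\Phi(a_n\pm c'h)+o_p(1),$$
with $c'>0$ and $a_n$ tight. The uniform distance of $\log\Phi(a\pm c'h)$ from the quadratics is positive and continuous in $a$. Since (2) would force this distance to tend to zero, (2) fails. ∎

## 4 Discussion

For independently sampled individuals and under the stated conditions, kernel selection by adaptive lasso remains valid for binary and count outcomes when the exact likelihood is used. The proof needs neither an explicit likelihood nor a limiting spectral distribution. Independence prevents one individual from carrying a fixed share of the information, as individual 0 does in Proposition 1.

The results have limits. For Gaussian outcomes with non-random kernels, they do not contain the theorem of Li, Lu and Wen. They do not cover related individuals, case-control ascertainment, kernels with diverging norms or a growing number of active kernels. We also do not analyze tuning by BIC or the numerical maximization of $Q$.

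## Appendix

### A.1 Notation and auxiliary lemmas

Let $\phi$ range over a compact set, with $\theta$ supported on a fixed finite set. This set is $S$, except in the proof of Theorem 2, where it contains all $N$ kernels. Write $o_i=b_i^T\xi$, where $b_i=(s_jz_{ij})_j$, $s_j=\sqrt{\theta_j}$, and $\xi=(\xi_j)_j$ is standard Gaussian and independent of the records.

Put $\ell_i=\ell(Y_i,x_i,b_i^T\xi;\alpha)$, and use primes for derivatives in $t$. The posterior density of $\xi$ is proportional to $e^{-V}$, where
$$V=\tfrac12|\xi|^2-\sum_i\ell_i,\qquad \nabla^2V\succeq I .$$
Posterior means and covariances are denoted by $\langle\cdot\rangle$ and $\operatorname{cov}$. By Bayes' rule,
$$E\langle G\rangle=E\,G(\xi,\text{data}), \tag{4}$$
where on the right $\xi$ is the vector that generated the data.

For a random $G$, we write $G=O(a)$ if $(E\langle|G|^r\rangle)^{1/r}\le C_ra$ for every $r$. We write $G\prec a$ if $G=O(n^\varepsilon a)$ for every $\varepsilon>0$. These bounds multiply by Hölder's inequality. A maximum of $n$ variables that are uniformly $O(1)$ is $\prec1$.

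Given the records, $z_{ij}^T\xi_j$ is Gaussian with bounded variance. By (4) and (S.2), these variables and all derivatives of $\ell$ at individual $i$ are $O(1)$, even conditionally on the records. Assumption (S.2) also permits differentiation of $\int e^\ell dy=1$. Hence, given the records and $\xi$, first derivatives of $\ell$ have mean zero, as does $\ell_i'^2+\ell_i''$.

Let $\mathcal E$ be the class of smooth functions of $\xi$ that grow at most exponentially, together with each of their derivatives. Then $V\in\mathcal E$. For a vector field $v$, put $\mathsf d(v)=v\cdot\nabla V-\operatorname{div}v$. For functions and fields in $\mathcal E$, integration by parts gives $\langle F\,\mathsf d(v)\rangle=\langle v\cdot\nabla F\rangle$.

The first lemma collects standard estimates for strongly log-concave laws; compare Mackey and Gorham (2016).

**LEMMA 2.** *For $G\in\mathcal E$, there is a unique gradient field $u_G$ in $\mathcal E$ with $\mathsf d(u_G)=G-\langle G\rangle$. In particular, $\operatorname{cov}(G,F)=\langle u_G\cdot\nabla F\rangle$. For even $r\ge2$, in the posterior $L^r$ norms,*

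(i) $\|u_G\|_r\le\|\nabla G\|_r$;

(ii) $\|u_G\|_r\le(\pi/2)\|G\|_r$;

(iii) $\|\nabla u_G\|_r\le\frac12\|\nabla^2G-\nabla^3V[u_G]\|_r$, *with the operator norm for matrices;*

(iv) $\|G-\langle G\rangle\|_r\le\sqrt{r-1}\,\|\nabla G\|_r$.

*Proof.* Let $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$, with semigroup $P_t$ and generator $\mathcal L$. Solutions driven by the same Brownian motion contract at rate $e^{-t}$. Comparison with a stationary solution gives $E_xe^{r|X_t|}\le C_re^{r|x|}$, uniformly in $t$.

The derivative $M_t=\partial X_t/\partial x$ solves $dM_t/dt=-\nabla^2V(X_t)M_t$, so $\|M_t\|\le e^{-t}$. Higher derivatives solve the same linear equation, forced by derivatives of $V$ applied to at least two lower derivatives. By induction, their $L^r$ norms are at most $Ce^{-t+C|x|}$. These constants depend on $V$ and are used only for regularity.

Thus $\chi=\int_0^\infty(P_tG-\langle G\rangle)dt$ belongs to $\mathcal E$ and solves $-\mathcal L\chi=G-\langle G\rangle$. Set $u_G=\nabla\chi$. Uniqueness follows by applying $\langle\chi\,\mathsf d(\nabla\chi)\rangle=\langle|\nabla\chi|^2\rangle$ to a difference of solutions.

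The bound $|\nabla P_tG|\le e^{-t}P_t|\nabla G|$ gives (i). Under $\nabla^2V\succeq I$, the reverse local Poincaré inequality gives $|\nabla P_tG|^2\le P_t(G^2)/(e^{2t}-1)$ (Bakry *et al.*, 2014, Theorem 4.7.2). Integrating its square root gives (ii).

Differentiating the equation for $\chi$ twice shows that $w=\nabla u_G$ satisfies
$$-\mathcal Lw+(\nabla^2V)w+w\nabla^2V=W,\qquad W=\nabla^2G-\nabla^3V[u_G].$$
Itô's formula for $M_t^Tw(X_t)M_t$ gives $w(x)=\int_0^\infty E_x[M_t^TW(X_t)M_t]dt$, which proves (iii).

For centered $G$, we have $\langle G^r\rangle=(r-1)\langle G^{r-2}u_G\cdot\nabla G\rangle$. Hölder's inequality and (i) give (iv). ∎

**LEMMA 3.** *Let $U$ be a square-integrable statistic, and let $U_i$ be a statistic that uses neither the record nor the outcome of individual $i$. Then*
$$\operatorname{Var}U\le C\sum_iE[(U-U_i)^2(1+\ell_i'^2)] .$$

*Proof.* Truncating $U$ and $U_i$ at a common level does not increase $|U-U_i|$, so we may assume they are bounded. Individuals are independent given $\xi$. The Efron–Stein inequality therefore gives $E\operatorname{Var}(U\mid\xi)\le\sum_iE(U-U_i)^2$.

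For $m(\xi)=E(U\mid\xi)$, the zero conditional mean of $\ell_i'$ gives
$$\nabla m=\sum_iE[(U-U_i)\ell_i'b_i\mid\xi].$$
For each unit $v$, (S.1) gives $E(b_i^Tv)^2\le C/n$. By Cauchy–Schwarz,
$$|\nabla m|^2\le C\sum_iE[(U-U_i)^2\ell_i'^2\mid\xi].$$
The Gaussian Poincaré inequality $\operatorname{Var}m\le E|\nabla m|^2$ completes the proof. ∎

**LEMMA 4.** *Under $P_\phi$, uniformly over all coordinates $a,b$, we have $\partial_al(\phi)=O(\sqrt n)$ and $\partial_a\partial_bl(\phi)=O(n)$. Derivatives at a zero variance component are one-sided.*

*Proof.* Put $g=(\ell_i')_i$. The Gaussian identity $\partial_{\theta_j}E_oG=\frac12E_o\operatorname{tr}(K_j\nabla_o^2G)$ shows that $\partial_al=\langle F_a\rangle$. Here $F_a=\sum_i\partial_a\ell_i$ for a coordinate of $\alpha$, while for $\theta_j$,
$$F_j=\tfrac12\Big(g^TK_jg+\sum_iK_{j,ii}\ell_i''\Big).$$
Each $F_a$ has mean zero given the records and $\xi$.

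For independent centered variables $g_i$ with $L^{2r}$ norms $\gamma_i$, Whittle (1960) proved
$$\Big\|\sum_ic_ig_i\Big\|_r^2\le C_r\sum_ic_i^2\gamma_i^2,\qquad \|g^TKg-Eg^TKg\|_r^2\le C_r\sum_{i,k}K_{ik}^2\gamma_i^2\gamma_k^2 .$$
Apply these inequalities conditionally, then integrate over $\xi$ using Minkowski's inequality. Since $\|K_j\|_F\le\sqrt n\|K_j\|$, we obtain $F_a=O(\sqrt n)$ and $(K_jg)_i=O(1)$.

The entries of $\nabla_oF_j$ are $\ell_i''(K_jg)_i+\frac12K_{j,ii}\ell_i'''$. The matrix $\nabla_o^2F_j$ is $(\ell_i''K_{j,ik}\ell_k'')_{i,k}$ plus a diagonal matrix with $O(1)$ entries. For both types of coordinate, it follows that
$$|\nabla_oF_a|=O(\sqrt n),\qquad\|\nabla_o^2F_a\|_F=O(\sqrt n),\qquad\partial_\alpha F_a=O(n).$$
Also $|\nabla_\xi F_a|^2\le\|\sum_j\theta_jK_j\|\,|\nabla_oF_a|^2$, so Lemma 2(iv) gives $\operatorname{cov}(F_a,F_b)=O(n)$.

Finally, $\partial_b\partial_al-\operatorname{cov}(F_a,F_b)$ equals $\langle\partial_bF_a\rangle$ when $b$ is a coordinate of $\alpha$. Otherwise it equals
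$$\langle g^TK_b\nabla_oF_a+\tfrac12\operatorname{tr}(K_b\nabla_o^2F_a)\rangle .$$
Both expressions are $O(n)$. ∎

We use $R(h)=\exp\{l(\phi^*+h/\sqrt n)-l(\phi^*)\}$ for the likelihood ratio, so that
$$E_{\phi^*}[R(h)U]=E_{\phi^*+h/\sqrt n}U. \tag{5}$$
Let $\mathcal B$ be a box of fixed dimension whose sides are bounded above and below. For $r$ larger than its dimension, the Sobolev embedding $W^{1,r}\subset L^\infty$, applied to $R^{1/r}G$, gives
$$\sup_{\mathcal B}R|G|^r\le C\int_{\mathcal B}R\,\big\{|G|^r(1+|\nabla_h\log R|^r)+|\nabla_hG|^r\big\}\,dh. \tag{6}$$

### A.2 Proof of Lemma 1

**Step 1: derivatives as posterior cumulants.** Since $s_j^*>0$ on $S$, the chain rule and Lemma 4 allow us to prove (1) in the coordinates $(s,\alpha)$. By polarization, it suffices to differentiate along one fixed unit direction. Dots denote these derivatives, and $\nabla$ means $\nabla_\xi$ in Steps 1–4.

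Let $f,f_2,f_3$ be the first three directional derivatives of $\sum_i\ell_i$, and put $f^\circ=f-\langle f\rangle$. Then
$$\ddot l=\langle f_2+(f^\circ)^2\rangle,\qquad \dddot l=\langle f_3\rangle+3\operatorname{cov}(f,f_2)+\langle(f^\circ)^3\rangle. \tag{7}$$

Define the matrix $Z_i$ by $Z_i\xi=(z_{ij}^T\xi_j)_{j\in S}$. The function $\ell_i$ depends on $\xi$ only through $Z_i\xi$. All its derivatives in $(Z_i\xi,s,\alpha)$ are $O(1)$. Since $\|\sum_iZ_i^TZ_i\|=\max_{j\in S}\|K_j\|$,
$$f_3=O(n),\qquad\nabla f,\ \nabla f_2=O(\sqrt n),\qquad\|\nabla^2f\|\prec1. \tag{8}$$
Put $u=u_f$. Lemma 2(i) gives $u=O(\sqrt n)$.

**Step 2: leaving out one individual.** A superscript $-$ marks objects constructed without individual $i$. If $v^-$ is such a vector field, (4) shows that its averaged moments are the same under either posterior. At the true $\xi$, it is independent of the record of individual $i$. Hence (S.1) gives
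$$v^-=O(a)\quad\Longrightarrow\quad Z_iv^-=O(a/\sqrt n). \tag{9}$$
In particular, $Z_iu^-=O(1)$, and therefore
$$\rho_i:=\dot\ell_i+u^-\cdot\nabla\ell_i=O(1).$$

Because $V=V^--\ell_i$,
$$\mathsf d(u^-)=f^--\langle f^-\rangle^--u^-\cdot\nabla\ell_i .$$
Thus $\mathsf d(u-u^-)$ differs from $\rho_i$ by a quantity independent of $\xi$. It has posterior mean zero, and $u-u^-$ is a gradient. Uniqueness in Lemma 2 gives the exact identity
$$u-u^-=u_{\rho_i}. \tag{10}$$
By Lemma 2(ii), $u-u^-=O(1)$. Combining this with (9) gives $b_i^Tu=O(1)$, uniformly in $i$.

**Step 3: the third derivative.** We have
$$\nabla^3V[u]=-\sum_i\ell_i'''(b_i^Tu)\,b_ib_i^T .$$
Its norm is at most $\|\sum_j\theta_jK_j\|\max_i|\ell_i'''b_i^Tu|\prec1$. Lemma 2(iii) and (8) give $\|\nabla u\|\prec1$.

For $\Gamma=u\cdot\nabla f$, it follows that
$$\nabla\Gamma=(\nabla u)\nabla f+(\nabla^2f)u\prec\sqrt n .$$
Integration by parts and Lemma 2(iv) now yield
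$$\langle(f^\circ)^3\rangle=2\operatorname{cov}(f,\Gamma)\prec n .$$
The other terms of $\dddot l$ in (7) are $O(n)$. This proves the second bound in (1). Lemma 2(i) also gives
$$w:=(\nabla u)u+u_{\Gamma+f_2}\prec\sqrt n .$$
Steps 1–3 apply equally to the sample of $n-1$ individuals. Thus $w^-\prec\sqrt n$, and $Z_iw^-\prec1$ by (9).

**Step 4: concentration of the observed information.** Let $G\in\mathcal E$ depend smoothly on the parameter. The first two derivatives of $\langle G\rangle$ are
$$\langle\dot G+f^\circ G\rangle,\qquad \big\langle\ddot G+2f^\circ\dot G+\{(f^\circ)^2+f_2-\ddot l\}G\big\rangle .$$
Two integrations by parts give
$$\langle(f^\circ)^2G\rangle=\langle\Gamma G\rangle+\langle u\cdot\nabla(u\cdot\nabla G)\rangle .$$
In particular, $\ddot l=\langle\Gamma+f_2\rangle$. The two derivatives therefore equal
$$\langle\dot G+u\cdot\nabla G\rangle,\qquad \langle\ddot G+2u\cdot\nabla\dot G+\nabla^2G[u,u]+w\cdot\nabla G\rangle .$$

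Apply these formulas to the posterior without individual $i$, with $G=e^{\ell_i}$. Since $l-l^-=\log\langle e^{\ell_i}\rangle^-$, we obtain
$$\ddot l-\ddot l^-=\big\langle\rho_i^2+\ddot\ell_i+2u^-\cdot\nabla\dot\ell_i+\nabla^2\ell_i[u^-,u^-]+w^-\cdot\nabla\ell_i\big\rangle-\langle\rho_i\rangle^2 .$$
The fields enter only through $Z_iu^-$ and $Z_iw^-$. Hence $\ddot l-\ddot l^-\prec1$, and Lemma 3 proves the first bound in (1).

**Step 5: uniformity in $h$.** Return to the coordinates $\vartheta$. The moment bounds justify differentiating the total probability twice, so $E\nabla^2l(\vartheta^*)=-I_n$. Lemma 4 bounds $J_n$, and (1) proves (2) at $h=0$.

Fix $r>\dim\vartheta$. By (1) and (5),
$$\Xi=\int_{|h|\le M}R\,|\nabla_h^3\log R|^r\,dh\to_p0 .$$
Let $\varrho\le M$ be the largest radius on which $\|\nabla_h^2\log R(h)-\nabla_h^2\log R(0)\|\le1$. The first two derivatives of $\log R$ at zero are $O_p(1)$, so Taylor's formula gives $\sup_{|h|\le\varrho}R^{-1}=O_p(1)$.

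Morrey's inequality bounds the oscillation of $\nabla_h^2\log R$ on this ball by
$$C_M\Big(\Xi\sup_{|h|\le\varrho}R^{-1}\Big)^{1/r}=o_p(1).$$
By continuity, $\varrho=M$ with probability tending to one. This proves (2). The same argument applies under, and centered at, any sequence $\vartheta_n\to\vartheta^*$.

**Step 6: normality.** We use a likelihood-ratio argument as in Sweeting (1980). The normalized score is tight. Along a subsequence where it converges in law to $\Delta$ and $J_n\to J$,
$$R(h)\to_d\exp(h^T\Delta-h^TJh/2).$$
Step 5, centered at $\vartheta_n=\vartheta^*+h/\sqrt n$, shows that $\log R(h)$ is tight under $P_{\vartheta_n}$. Since
$$E_{\vartheta^*}[R(h)1\{R(h)>t\}]=P_{\vartheta_n}(R(h)>t),$$
the variables $R(h)$ are uniformly integrable. Their mean is one, so $Ee^{h^T\Delta}=e^{h^TJh/2}$ for every $h$. Hence $\Delta\sim N(0,J)$. ∎

### A.3 Proof of Theorem 1

We follow the oracle argument of Fan and Li (2001) and Zou (2006). First set the coordinates outside $A$ to zero. On $|h|\le M$, the penalty is affine for large $n$, with gradient $o_p(1)$ in $h$.

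By (2) and (S.3), $Q$ is strictly concave on this ball with probability tending to one. For large $M$, its maximizer is interior with probability arbitrarily close to one. Letting $M$ increase sufficiently slowly gives a strict local maximizer on the active coordinates, with
$$\hat h=(I_A/n)^{-1}n^{-1/2}\nabla_Al(\phi^*)+o_p(1).$$
Lemma 1 gives (a) and (c), including the replacement by observed information. It also gives $R(\hat h)^{-1}=O_p(1)$.

Apply (6) on a fixed box in the active coordinates, with $G=n^{-1/2}\partial_al$ and $r>\max(|A|,1/\delta)$. By (5) and Lemma 4, the right side has bounded expectation, uniformly in $a$. Summing over $a\notin A$ and using the tightness of $\hat h$ gives
$$\max_{a\notin A}|\partial_al(\hat\phi)|=O_p(N^{1/r}\sqrt n).$$

By (3), with probability tending to one, $|\partial_al(\hat\phi)|<\lambda_a$ for every $a\notin A$. These inequalities persist near $\hat\phi$. In that neighborhood, setting the inactive coordinates to zero strictly increases $Q$ unless they already vanish. Thus $\hat\phi$ is a strict local maximizer in the full parameter space, and (b) holds. ∎

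### A.4 Proof of Theorem 2

**Step 1: a moment statistic.** We use cross-products of outcomes, as in Golan *et al.* (2014). Let $\bar Y_i=1\{Y_i>0\}$. In all three models, $\bar Y_i$ is conditionally Bernoulli with mean $\Lambda(\eta_i)$, where $\Lambda'>0$ and every derivative of $\Lambda$ is bounded. For the Poisson model, $\Lambda(\eta)=1-\exp(-e^\eta)$.

Define $T=(T_0,T_1,\dots,T_N)$ by
$$T_0=\frac1n\sum_ix_i\bar Y_i,\qquad T_j=\frac1{n-1}\sum_{i\ne k}K_{j,ik}\bar Y_i\bar Y_k .$$
Let $v=\sum_j\theta_j$, and let $\zeta$ be an independent standard normal variable. Put
$$\pi_v(a)=E\Lambda(a+\sqrt v\,\zeta),\qquad d=E\pi_v'(x_1^T\beta),\qquad \tau(\phi)=\big(E[x_1\pi_v(x_1^T\beta)],\ d^2H\theta\big).$$
We claim that
$$\sup_{\phi\in\Theta}|E_\phi(T\mid\text{records})-\tau(\phi)|=O_p(n^{-1/2}). \tag{11}$$

Write $\Sigma=\sum_j\theta_jK_j$, $e_i=\Sigma_{ii}-v$ and $\pi_i=\pi_v(x_i^T\beta)$. Expand a bivariate Gaussian expectation in its covariance matrix about $vI_2$. Uniformly in $\phi$,
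$$E_\phi(\bar Y_i\bar Y_k\mid\text{records})=\pi_i\pi_k+\Sigma_{ik}\pi_i'\pi_k'+\tfrac12(e_i\pi_i''\pi_k+e_k\pi_i\pi_k'')+r_{ik},$$
where $|r_{ik}|\le C(e_i^2+e_k^2+\Sigma_{ik}^2)$. Assumption (S.1) gives $K_{j,ik}=O(n^{-1/2})$ for $i\ne k$. The contributions to the conditional mean of $T_j$ are as follows.

- The remainder contributes $O_p(n^{-1/2})$ uniformly, by Hölder's inequality and (S.4).
- The terms linear in $e$ contribute at most $C\|K_j\|\,|e|/\sqrt n$, which is uniformly $O_p(n^{-1/2})$.
- The term $\pi_i\pi_k$ gives a degenerate U-statistic, because $E[z_{ij}\pi_i]=0$. Its second moment is $O(n^{-1})$.
- The term $\Sigma_{ik}\pi_i'\pi_k'$ gives a U-statistic with kernel $nK_{j,ik}\Sigma_{ik}\pi_i'\pi_k'=O(1)$. Its mean is $d^2(H\theta)_j$ and its variance is $O(n^{-1})$.

The last two variance bounds also hold for parameter derivatives of every fixed order, since $\partial_v\pi_v=\pi_v''/2$. Sobolev embedding, with more than $\dim(\phi)/2$ square-integrable derivatives, makes these bounds uniform on $\Theta$. For $T_0$, use $|E_\phi(\bar Y_i\mid\text{records})-\pi_i|\le C|e_i|$ and the same argument for an independent sum. This proves (11).

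**Step 2: separation.** Put $s=\sqrt v$. The map
$$(\beta,s)\longmapsto E[(x_1,\zeta)\Lambda(x_1^T\beta+s\zeta)]=(\tau_0,sd)$$
has Jacobian $E[(x_1,\zeta)(x_1,\zeta)^T\Lambda'(x_1^T\beta+s\zeta)]$. Restricting the expectation to $|\zeta|\le1$ shows that this matrix is at least $cI$ on bounded sets. Consequently,
$$|\beta-\beta^*|+|s-s^*|\le C(|\tau_0-\tau_0^*|+|sd-s^*d^*|).$$

Since $H\succeq cI$, the difference $\tau-\tau^*$ controls $d^2\theta-d^{*2}\theta^*$. The coordinates of $d^2\theta$ sum to $(sd)^2$, and $s^*d^*\ge c$. Thus $\tau-\tau^*$ also controls $sd-s^*d^*$, and hence the differences in $\beta$, $s$ and $d$. As $d\ge c$ on $\Theta$, we conclude that
$$|\phi-\phi^*|\le C|\tau(\phi)-\tau(\phi^*)|. \tag{12}$$

**Step 3: a test.** Condition on records with $\max_j\|K_j\|\le B$. For each coordinate of $T$, the sum of the squared changes caused by flipping individual $\bar Y_i$ is at most $C_B/n$.

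A function of independent bits for which this sum is always at most $\sigma^2$ has two-sided tail at most $2e^{-t^2/(2\sigma^2)}$ about its mean (Boucheron *et al.*, 2013, Theorem 6.7). Apply this given $\xi$. Since $\Lambda'$ is bounded, the conditional mean is $C_Bn^{-1/2}$-Lipschitz in $\xi$. Gaussian concentration then gives
$$P_\phi\big(\sqrt n\,|T-E_\phi(T\mid\text{records})|>t\mid\text{records}\big)\le Ce^{-ct^2}.$$

Fix $\epsilon>0$. Let $\Omega$ be the event that the kernel norms are at most $B$, the supremum in (11) is at most $B/\sqrt n$, and $|T-\tau(\phi^*)|\le B'/\sqrt n$. Choose $B$ and then $B'$ large. By (12), for all large $n$,
$$P_{\phi^*}(\Omega)\ge1-\epsilon,\qquad P_{\phi^*+h/\sqrt n}(\Omega)\le Ce^{-c|h|^2} \tag{13}$$
throughout $\Theta$.

**Step 4: information.** Suppose that, along a subsequence, $J_n\to J$ and $Je=0$ for a unit vector $e$. Lemma 1 gives $R(Me)\to_p1$ for every $M$. The two corresponding laws then have total variation distance tending to zero. For large $M$, this contradicts (13), which proves (a).

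**Step 5: global maximizers.** We use the localization method of Ibragimov and Has'minskii (1981). Partition $\sqrt n(\Theta-\phi^*)$ into boxes with sides between 1 and 2, and apply (6) with $G=1$. Equations (5) and (13), Lemma 4 and Cauchy–Schwarz give
$$E_{\phi^*}\Big[1_\Omega\sup_{|h|\ge M}e^{|h|}R(h)\Big]\le C\int_{|h|\ge M-C}e^{|h|-c|h|^2/2}\,dh .$$
The right side tends to zero as $M\to\infty$. Thus, for large $M$ and with probability at least $1-2\epsilon$,
$$\log R(h)<-|h|\quad\text{whenever }|h|\ge M. \tag{14}$$
This proves (b). It follows that the weights in (c) satisfy (3).

At any global maximizer of $Q$,
$$\log R(h)\ge-\sum_{a\in A}\lambda_a|h_a|/\sqrt n\ge-o_p(1)|h| .$$
With probability at least $1-2\epsilon-o(1)$, every such maximizer therefore has $|h|<M$ and $R(h)\ge e^{-M}$.

Apply (6) with $G=n^{-1/2}\partial_al$ on the intersection of $\sqrt n(\Theta-\phi^*)$ with $[-M,M]^{\dim\phi}$. By (5) and Lemma 4, the scores at all these maximizers are uniformly $O_p(\sqrt n)$. Condition (3) forces their inactive coordinates to vanish. Strict concavity on the active coordinates then identifies every global maximizer with the estimator of Theorem 1. Since $\epsilon$ was arbitrary, (c) follows. ∎
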